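# Optimal Abstractions of Low-Rank Markets with Complements and Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Large markets are often solved by merging similar items, on the grounds that preferences have low rank. Existing guarantees for this method assume linear utilities and do not say how many representative items are needed. We study Fisher markets in which buyers have arbitrary concave utilities over $d$ latent item features, so that items may be complements or substitutes. We show that for fixed $d$, $\Theta(\epsilon^{-(d-1)/2})$ representative items are necessary and sufficient for every buyer to keep a $1-\epsilon$ fraction of her utility. The abstraction is built without looking at preferences, and works for all buyers, budgets and allocations at once. We then classify equilibrium computation by rank: (1) every fixed rank admits a polynomial-time approximation scheme, however many buyers and items there are; (2) with polynomially bounded budgets, rank two admits a fully polynomial scheme, while rank three is PPAD-hard; (3) under a standard hypothesis on PPAD, the best dependence on the accuracy is $\exp(\epsilon^{-\Theta(d)})$.

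## 1 Introduction

A market with millions of items is difficult to solve as it stands. A natural remedy is to merge similar items, solve the smaller market, and translate the answer back. Kroer, Peysakhovich, Sodomka and Stier-Moses (2022) formalized this method of *abstraction* for linear utilities. They bounded the loss in terms of the change to the valuation matrix, and found that coarse abstractions work well on data that is close to low rank.

Their work leaves two basic issues unresolved. The first is how small an abstraction can be. Their bounds evaluate a given abstraction, but do not say when a good one exists. The second is linearity. An advertiser who wants a balanced audience, or whose returns from one audience diminish, does not have linear utility. Kroer et al. propose combining abstraction with low-rank models of complements and substitutes as a direction for future work. Much more is at stake there. Linear markets can be solved in polynomial time in any case, whereas markets with concave utilities are PPAD-hard.

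This paper addresses both issues. We consider markets in which each item is described by $d$ features, and each buyer cares only about the total amount of each feature in her bundle. Her utility may be any concave function of these totals, as long as no item is harmful. With linear utilities, this says exactly that the valuation matrix has rank at most $d$.

Our first result determines the optimal size of an abstraction. The items can always be partitioned into $O(\epsilon^{-(d-1)/2})$ groups with the following property: any allocation of the items can be imitated by shares of the groups, at a loss of at most an $\epsilon$ fraction for each buyer. The partition depends only on the features. It can therefore be fixed before any preferences are elicited, and reused when buyers or budgets change. No smoothness or conditioning assumption is needed. The bound cannot be improved even if the buyers are linear and known in advance.

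The construction is not a clustering by distance. We encode the supply as a polytope with one pair of facets per item, and approximate it by a polytope with few facets. The new facets give the representative items.

Our second group of results shows that rank also governs the complexity of equilibrium. We give an approximation scheme for every fixed rank, with a guarantee for each buyer. Earlier schemes for general piecewise-linear concave utilities fix the number of items or of buyers. We then locate the limit of efficient approximation. A running time polynomial in $1/\epsilon$ is possible at rank two, and impossible at rank three unless PPAD is easy.

These are worst-case results. The bounds are exponential in $d$, and our lower bounds show that this is unavoidable without further assumptions.

## 2 Related Work

Utilities defined on the features of a bundle go back to Lancaster (1966) and Gorman (1980). Mas-Colell (1975) studies existence of equilibrium with a continuum of differentiated commodities. Ruiz et al. (2020) fit item embeddings that capture complements and substitutes in shopping data. We take the features as given and ask what they imply for abstraction and computation.

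Fisher equilibrium is PPAD-hard for separable piecewise-linear concave utilities (Chen and Teng 2009, Vazirani and Yannakakis 2011). Deligkas et al. (2026) show that, assuming the PCP conjecture for PPAD, it stays hard when bundles need only be optimal up to a small constant error. On the positive side, Devanur and Kannan (2008) give an exact algorithm for a fixed number of items. Garg et al. (2022) give approximation schemes for a fixed number of items or agents. A market with $d$ items has rank at most $d$, so fixed rank is a much broader class than a fixed number of items. Our dynamic program follows the idea used by Kakade et al. (2004) for tree-structured economies. Our hardness proof uses price-regulating buyers in the tradition of Chen and Teng.

Rank has also been studied in two-player games. There, fixed rank allows a fully polynomial scheme (Kannan and Theobald 2010), although exact equilibria remain PPAD-hard (Mehta 2018). Markets turn out to be harder.

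The exponent $(d-1)/2$ is familiar from the approximation of a single convex body (Dudley 1974, Bronshtein and Ivanov 1975). Those results readily give an abstraction tailored to one known equilibrium. Kartowsky and Tal (2019) obtain the same exponent for merging the outputs of a channel so as to preserve one quantity, the mutual information. Zonoid approximation (Bourgain et al. 1989) preserves $\sum_j|\beta\cdot w_j|$ for all $\beta$, which corresponds to markets with two buyers. We need one partition that works for all norms simultaneously. The tools we use for this are classical, but we have not seen the statement before.

## 3 Market Equilibrium in Low-Rank Fisher Markets

There are $n$ buyers and $m$ divisible items, each in unit supply. Buyer $i$ has budget $B_i>0$. We normalize $\sum_iB_i=1$ and write $b=\min_iB_i$. An allocation is a matrix $X\in\mathbb R_+^{n\times m}$ with rows $x_i$ and column sums at most one. It is *full* if all column sums equal one.

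Each utility $u_i:\mathbb R^m_+\to\mathbb R_+$ is continuous, concave and nondecreasing, has $u_i(0)=0$, and has no maximizer. The best utility available at prices $p$ is
$$U_i(p)=\sup\{u_i(x):x\ge0,\ p\cdot x\le B_i\}.$$
For $0<t\le1$, concavity gives
$$u_i(tx)\ge t\,u_i(x),\qquad U_i(tp)\le U_i(p)/t. \tag{1}$$

**Definition 1.** Prices $p\geq 0$ and a full allocation $X$ form an *$\epsilon$-equilibrium* if $p\cdot x_i=B_i$ and $u_i(x_i)\ge(1-\epsilon)U_i(p)$ for every buyer $i$. An *equilibrium* is a $0$-equilibrium.

Thus the market clears exactly, budgets are spent exactly, and each buyer has relative regret at most $\epsilon$. Equilibria exist under our assumptions (Arrow and Debreu 1954). We take $0<\epsilon\le1/2$ in all approximation results.

**Definition 2.** A market has *rank at most $d$* if there is a matrix $W$ with columns $w_1,\dots,w_m\in\mathbb R^d$ such that $u_i(x)=f_i(Wx)$ for some functions $f_i$.

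The feature vectors $w_j$ may have negative entries. We assume without loss of generality that they are nonzero and span $\mathbb R^d$. We also assume $d\ge2$, since at rank one all items are perfect substitutes.

Let $\mathcal C$ be the cone generated by the $w_j$. Write $z\succeq z'$ if $z-z'\in\mathcal C$. If $Wx\succeq Wx'$, then $Wx=W(x'+y)$ for some $y\ge0$. Hence
$$Wx\succeq Wx'\quad\Longrightarrow\quad u_i(x)\ge u_i(x')\ \text{ for every } i. \tag{2}$$

For the computational results, utilities are *piecewise-linear concave* (PLC). This means that $u_i(x)=\min_\ell(v_{i\ell}\cdot x+\gamma_{i\ell})$, with explicit rational data and nonzero slope vectors $v_{i\ell}\ge0$. We let $d$ be the rank of the matrix of all slope vectors, and let the rows of $W$ be a basis of its row space.

We will repeatedly use a form of Blackwell's (1953) comparison criterion. For a cone $\mathcal D$, let $\mathcal D^*$ be the set of $\beta$ with $\beta\cdot z\ge0$ on $\mathcal D$.

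**Lemma 1.** Let $\mathcal D\subseteq\mathbb R^d$ be a polyhedral cone. Suppose that the vectors $z_1,\dots,z_n$ and $c_1,\dots,c_N$ satisfy $\sum_ih(z_i)\le\sum_kh(c_k)$ for every function $h(z)=\max_i\beta_i\cdot z$ with $\beta_1,\dots,\beta_n\in\mathcal D^*$. Then there are $y_{ik}\ge0$ with $\sum_iy_{ik}=1$ for all $k$, such that $\sum_ky_{ik}c_k-z_i\in\mathcal D$ for all $i$.

*Proof.* The tuples $(z_i)$ for which such $y$ exists form a polyhedron. A tuple outside it is strictly separated from it by some $(\beta_i)$. The supremum of $\sum_i\beta_i\cdot z_i$ over the polyhedron is then finite. This forces $\beta_i\in\mathcal D^*$, and the supremum equals $\sum_kh(c_k)$. So the separated tuple has $\sum_ih(z_i)\ge\sum_i\beta_i\cdot z_i>\sum_kh(c_k)$. ∎

## 4 Abstractions of Low-Rank Markets

An *abstraction* is a partition $\mathcal S$ of the items. Each group $S$ is sold as one representative item, with feature vector $w_S=\sum_{j\in S}w_j$. We use the proportional lift of Kroer et al.: a share of a representative item becomes the same share of each item in its group. Buyers value representative items through this lift.

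**Definition 3.** An abstraction is *$\epsilon$-faithful* if for every allocation $X$, among any number of buyers, there is a lifted allocation $\hat X$ with $W\hat x_i\succeq(1-\epsilon)Wx_i$ for every $i$.

The definition does not mention preferences. By (1) and (2), it gives $u_i(\hat x_i)\ge(1-\epsilon)u_i(x_i)$ for every buyer whose utility depends on these features.

**Question 1 (Main Question).** How many representative items does a market of rank $d$ need, and does low rank make its equilibria tractable?

**Result 1 (Main Results, Informal Statement).** Order $\epsilon^{-(d-1)/2}$ representative items are necessary and sufficient. Approximate equilibria are computable in polynomial time at every fixed rank. The time can be polynomial in $1/\epsilon$ as well only up to rank two.

### 4.1 One Abstraction for All Preferences

**Theorem 1.** There is an absolute constant $K$ such that every market of rank $d$ has an $\epsilon$-faithful abstraction with at most $(Kd/\epsilon)^{(d-1)/2}$ representative items. It depends only on $W$ and $\epsilon$. Moreover, for every seminorm $\|\cdot\|$ on $\mathbb R^d$,
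$$\sum_{S\in\mathcal S}\|w_S\|\ \ge\ (1-\epsilon)\sum_{j}\|w_j\|. \tag{3}$$

The *facet vectors* of a polytope are its outer unit normals, each multiplied by the area of its facet. For a sublinear function $h:\mathbb R^d\to\mathbb R$, let $A_h(P)$ be the sum of $h$ over the facet vectors of $P$. We use three facts from convex geometry.

- **(G1)** Nonzero vectors with distinct directions that span $\mathbb R^d$ and sum to zero are the facet vectors of a polytope, unique up to translation. This is Minkowski's theorem (Schneider 2014, Chapter 8).
- **(G2)** If $Q\subseteq P$ are full-dimensional polytopes, then $A_h(Q)\le A_h(P)$. Indeed, $h$ is the support function of a compact convex set $H$, the quantity $A_h(P)/d$ is the mixed volume $V(H,P,\dots,P)$, and mixed volumes are monotone (Schneider 2014, Section 5.1).
- **(G3)** For a convex body $H$ with centroid at the origin and $0<\delta<1/2$, there is a polytope $Y$ with at most $e^{O(d)}\delta^{-(d-1)/2}$ vertices such that $(1-\delta)H\subseteq Y\subseteq H$ (Naszódi et al. 2020).

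*Proof of Theorem 1.*

**Step 1: coarsen the supply polytope.** Take the $2m$ vectors $\pm w_j$, and add together those with the same direction. By (G1), the resulting vectors are the facet vectors of a polytope $P$. By uniqueness $P$ is centrally symmetric, and we center it at the origin. For every sublinear $h$,
$$A_h(P)=\sum_j\big(h(w_j)+h(-w_j)\big).$$

Apply (G3) to the polar body $P^\circ$ with $\delta=\epsilon/d$, and set $Q=(1-\delta)Y^\circ$. Then $(1-\delta)P\subseteq Q\subseteq P$. Let $a_1,\dots,a_N$ be the facet vectors of $Q$, so that $N\le e^{O(d)}(d/\epsilon)^{(d-1)/2}$. Scaling a polytope by $1-\delta$ multiplies its facet vectors by $(1-\delta)^{d-1}$. Hence (G2) gives
$$(1-\delta)^{d-1}A_h(P)\ \le\ \sum_kh(a_k)\ \le\ A_h(P). \tag{4}$$

**Step 2: turn facets into bundles.** Apply Lemma 1 with $\mathcal D=\{0\}$, using the right inequality in (4). It yields two full allocations $X^+$ and $X^-$, each with $N$ rows, such that
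$$a_k=Wx_k^+-Wx_k^-.$$
The $2N$ bundles $x_k^+/2$ and $x_k^-/2$ together use each item exactly once. Let $c_1,\dots,c_{2N}$ be their feature vectors. For any seminorm, the triangle inequality and the left inequality in (4) give
$$\sum_k\|c_k\|\ \ge\ \tfrac12\sum_k\|a_k\|\ \ge\ (1-\delta)^{d-1}\sum_j\|w_j\|\ \ge\ (1-\epsilon)\sum_j\|w_j\|.$$

**Step 3: turn bundles into a partition.** Choose a vertex of the nonempty polytope
$$\Big\{y\ge0:\ \sum_ky_{kj}=1\ \ \forall j,\quad \sum_jy_{kj}w_j=c_k\ \ \forall k\Big\}.$$
It has at most $m+2Nd$ nonzero coordinates, so at most $2Nd$ items are split between bundles. Make each split item a group of its own, and group the other items by their bundle. This gives at most $2N(d+1)$ groups, which is within the claimed bound. The triangle inequality gives $\sum_k\|c_k\|\le\sum_S\|w_S\|$, and (3) follows.

**Step 4: faithfulness.** Let $X$ be an allocation, and let $h(z)=\max_i\beta_i\cdot z$ with $\beta_i\in\mathcal C^*$. On $\mathcal C$, the function $h$ agrees with the seminorm $\max_i|\beta_i\cdot z|$. Therefore
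$$\sum_ih\big((1-\epsilon)Wx_i\big)\le(1-\epsilon)\sum_jh(w_j)\le\sum_Sh(w_S).$$
Lemma 1 with $\mathcal D=\mathcal C$ gives the required shares of the representative items. ∎

**Remark 1.** For fixed $d$, the steps are algorithmic. The polytope $P$ can be reconstructed to high precision in polynomial time (Gritzmann and Hufnagel 1999). The classical polytope approximations are constructive, and Steps 2 and 3 are linear programs. The algorithms of Section 5 do not depend on this.

### 4.2 Which Properties Are Preserved?

Let $\tilde p$ be equilibrium prices of an abstraction, and let $\hat X$ be the lift of its equilibrium allocation. To lift the prices, we charge for each item the least cost of dominating it with representative items. Define
$$\pi(z)=\min\Big\{\tilde p\cdot y:\ y\ge0,\ \sum_Sy_Sw_S\succeq z\Big\},\qquad \hat p_j=\pi(w_j).$$
By linear programming duality,
$$\pi(z)=\max_{\beta\in\Theta}\beta\cdot z,\qquad\Theta=\{\beta\in\mathcal C^*:\beta\cdot w_S\le\tilde p_S\ \ \forall S\}. \tag{5}$$
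The set $\Theta$ contains zero, and is bounded because the $w_j$ span $\mathbb R^d$.

**Lemma 2.** For any abstraction, $u_i(\hat x_i)\ge U_i(\hat p)$ and $\hat p\cdot\hat x_i\ge B_i$ for every $i$.

*Proof.* If $\hat p\cdot x\le B_i$, then $\pi(Wx)\le B_i$ by sublinearity. So $x$ is dominated by a bundle that buyer $i$ could afford in the abstraction. This proves the first claim. Since $u_i$ is concave and has no maximizer, there are better bundles arbitrarily close to $\hat x_i$. None of them is affordable at $\hat p$, which proves the second. ∎

We can now bound the measures considered by Kroer et al.

**Theorem 2.** For the abstraction of Theorem 1, the following hold in the original market.

1. *Envy.* No buyer envies a buyer whose budget is at most her own.
2. *Proportional share.* Each buyer $i$ weakly prefers $\hat x_i$ to a share $B_i$ of every item.
3. *Pareto optimality.* No allocation gives every buyer $i$ more than $u_i(\hat x_i)/(1-\epsilon)$.
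4. *Nash social welfare.* If utilities are homogeneous of degree one, then $\prod_iu_i(\hat x_i)^{B_i}$ is at least $1-\epsilon$ times its maximum.
5. *Regret.* No buyer can afford a better bundle at $\hat p$. The total overspending $\sum_i|\hat p\cdot\hat x_i-B_i|$ is at most $\epsilon/(1-\epsilon)$.

*Proof.* The alternative bundles in parts 1 and 2 are affordable in the abstraction.

If part 3 failed, faithfulness would give an allocation of representative items that everyone strictly prefers. It would cost more than $\sum_iB_i=\sum_S\tilde p_S$, which is impossible.

In part 4, the equilibrium maximizes the product within the abstraction (Eisenberg 1961). Faithfulness compares this maximum with the original one.

For part 5, note from (5) that $\pi$ agrees with a seminorm on $\mathcal C$. By (3),
$$(1-\epsilon)\sum_j\hat p_j\le\sum_S\pi(w_S)\le\sum_S\tilde p_S=1.$$
By Lemma 2, there is no regret and the overspending equals $\sum_j\hat p_j-1$. ∎

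### 4.3 Tightness of Bounds

Knowing the preferences does not improve the exponent, even when they are linear.

**Theorem 3.** For $\epsilon\le1/20$, there is a linear market of rank at most $d$, with equal budgets, with the following property. Every abstraction with at most $\frac12(20\epsilon)^{-(d-1)/2}$ representative items loses more than an $\epsilon$ fraction of the optimal Nash social welfare. In particular, it is not $\epsilon$-faithful.

*Proof.* Choose a maximal set of points $t_1,\dots,t_m$ in the unit ball of $\mathbb R^{d-1}$ with pairwise distances at least $\sqrt{20\epsilon}$. Comparing volumes gives $m\ge(20\epsilon)^{-(d-1)/2}$. Create a buyer and an item for each point, with values
$$v_{ij}=1-\frac{|t_i-t_j|^2}{8+|t_j|^2}=\frac{8-|t_i|^2+2\,t_i\cdot t_j}{8+|t_j|^2}.$$
The second expression shows that the rank is at most $d$. We have $v_{ii}=1$, and $\frac12\le v_{ij}\le1-20\epsilon/9$ for $i\ne j$. Giving item $i$ to buyer $i$ gives everyone utility one.

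In an abstraction, total utility is maximized by giving each group to a single buyer. With at most $m/2$ groups, at least $m/2$ items $j$ then go to a buyer other than $j$. So the average utility of any lifted allocation is at most $1-10\epsilon/9$. The geometric mean is no larger. ∎

## 5 Computing Equilibria of Low-Rank Markets

Theorem 2 controls overspending only in total. We now seek the guarantee of Definition 1, which holds for each buyer. The next lemma lets us tolerate small errors along the way.

**Lemma 3.** Suppose that prices $p$ and an allocation $X$ satisfy $|\sum_jp_j-1|\le\delta<1$ and, for all $i$,
$$p\cdot x_i\le(1+\delta)B_i,\qquad u_i(x_i)\ge(1-\delta)U_i(p).$$
Then a $4\delta$-equilibrium can be computed from $(p,X)$ in polynomial time.

*Proof.* Rescale $p$ to sum to one, and multiply $X$ by $\frac{1-\delta}{1+\delta}$. Every bundle is now affordable. The unsold items are worth exactly the total unspent money, so divide them in proportion to unspent budgets. By (1), each buyer obtains at least a fraction $(\frac{1-\delta}{1+\delta})^2\ge1-4\delta$ of her optimum. ∎

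### 5.1 An Approximation Scheme for Every Rank

The scheme abstracts the demand side. Whatever the true preferences are, the equilibrium prices are close to the highest bids of a few representative linear buyers. We search over these.

**Theorem 4.** For every fixed $d$, an $\epsilon$-equilibrium of a PLC market of rank $d$ can be computed in time
$$\operatorname{poly}(\text{input size})\cdot\exp\!\big(O(\epsilon^{-(d-1)/2}\log(1/\epsilon))\big).$$

*Proof.* We compute a $12\epsilon$-equilibrium for $\epsilon\le 1/24$, which suffices after rescaling $\epsilon$.

Let $(p^*,X^*)$ be an equilibrium. Apply Lemma 2 to the partition into single items. We get $\hat p\le p^*$ and $\sum_j\hat p_j\ge1$, so $\hat p=p^*$. Thus $p_j^*=\max_{\beta\in\Theta}\beta\cdot w_j$ for every $j$.

Put $\eta=\epsilon b/m$ and $q_j=p_j^*+\eta$. Let $r_j$ be the number of the form $2^\ell\eta$ with $q_j\le r_j<2q_j$. Among the vectors $w_j/r_j$, choose $d$ whose determinant is largest in absolute value, and use them as a basis. By Cramer's rule, every $w_j/r_j$ has coordinates in $[-1,1]$. In the dual basis, $\Theta\subseteq[0,1]^d$.

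A convex subset of $[0,1]^d$ is within Hausdorff distance $\delta$ of a polytope with $O(\delta^{-(d-1)/2})$ vertices (Bronshtein and Ivanov 1975). Take $\delta=\epsilon/(4d)$, and round the vertices to a grid of spacing $\delta$. This gives a polytope $\Theta'$ within distance $\epsilon/(2d)$ of $\Theta$ in the maximum norm. The prices
$$p_j=\eta+\max\Big(0,\ \max_{\beta\in\Theta'}\beta\cdot w_j\Big)$$
therefore satisfy $|p_j-q_j|\le\epsilon r_j/2\le\epsilon q_j$.

The vector $p$ is determined by the $d$ basis items, their numbers $r_j$, and the vertices of $\Theta'$. Each $r_j$ has $O(\log(1/\eta))$ possible values. We can thus enumerate all candidates for $p$ within the stated time. For each one, we compute the values $U_i(p)$ and test by linear programming whether some allocation satisfies Lemma 3 with error $3\epsilon$.

For the candidate above, $X^*$ passes the test. Indeed, $1-\epsilon\le\sum_jp_j\le(1+\epsilon)^2$, and
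$$p\cdot x_i^*\le(1+\epsilon)(B_i+\epsilon b)\le(1+3\epsilon)B_i.$$
Also $p\ge(1-\epsilon)p^*$, so (1) gives $u_i(x_i^*)\ge(1-\epsilon)U_i(p)$. ∎

### 5.2 Rank Two

At rank two, the items can be arranged on a line, and equilibrium prices are convex along it. A buyer's demand for one item then depends only on its price and the prices of its two neighbors. This makes dynamic programming possible.

**Theorem 5.** An $\epsilon$-equilibrium of a PLC market of rank two can be computed in time polynomial in the input size and $1/(\epsilon b)$.

This is a fully polynomial scheme when budgets are equal, or within a polynomial factor of each other. See Appendix A.1 for the proof.

### 5.3 Rank Three and Above

With one more feature, the items can be laid out in a plane and wired into a circuit.

**Theorem 6.** It is PPAD-hard to compute an $\epsilon$-equilibrium of a PLC market of rank at most three. This holds even if $1/\epsilon$ and $1/b$ are polynomial in the input size and every utility has two linear pieces.

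To describe the reduction, let $\operatorname{clip}(t)=\min(1,\max(0,t))$. A *circuit* is a system of equations
$$y_v=\operatorname{clip}\Big(\gamma_v+\sum_ua_{uv}y_u\Big),\qquad v=1,\dots,\nu,$$
in variables $y_v\in[0,1]$. Each equation has at most two inputs, each variable is an input to at most two equations, and all coefficients are bounded by a constant.

For some constant $\delta_0>0$, it is PPAD-hard to satisfy every equation to within $\delta_0$. This is Rubinstein's (2018) theorem for generalized circuits of fan-out two, because each of his gates is enforced by one such equation. For example, comparison is $\operatorname{clip}((y'-y)/\delta_0)$ and conjunction is $\operatorname{clip}(3y+3y'-4)$.

Our last result needs a quantitative form of this hardness. It is a weak version of the exponential-time and PCP conjectures for PPAD of Babichenko et al. (2016).

**Hypothesis H.** There are constants $\alpha,\delta>0$ such that no algorithm with running time $\operatorname{poly}(\text{input size})\cdot2^{O(\nu^\alpha)}$ can satisfy all but $\delta\nu$ equations of every circuit to within $\delta$.

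**Theorem 7.** Under Hypothesis H, there is a constant $c>0$ such that for every $d\ge5$, no algorithm computes $\epsilon$-equilibria of PLC markets of rank at most $d$ in time $\operatorname{poly}(\text{input size})\cdot\exp(\epsilon^{-cd})$.

Both theorems are proved in Appendix A.2.

## 6 Conclusion and Future Directions

Low rank is enough to justify abstraction, without linearity and without information about preferences. For fixed rank, we have determined the number of representative items up to a constant factor. We have also shown that fixed rank makes approximate equilibrium tractable, with a sharp change in complexity between two and three features.

Two quantitative gaps remain. Theorems 1 and 3 agree in their dependence on $\epsilon$, but differ by a factor $O(d)^{(d-1)/2}$. Theorems 4 and 7 identify the exponent of $1/\epsilon$ only up to a constant factor, and the lower bound is conditional. The rank-two algorithm suggests that $(d-1)/2$ can be improved.

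It would also be useful to find the optimal number of representative buyers when they must be chosen before the supply is known, and to compare the construction of Section 4 with $k$-means on data.

## A Appendix

### A.1 Proof of Theorem 5

Let $T=\lceil100/(\epsilon b)\rceil$ and $\eta=1/T$. Note that $n\le T$.

The cone $\mathcal C$ contains no line, because the slope vectors are nonnegative and span the row space of $W$. We may therefore choose coordinates so that $\mathcal C=\mathbb R_+^2$ and $\sum_jw_j=(1,1)$. Scale the utilities so that $f_i(1,1)=1$.

**An auxiliary market.** There are $T+1$ goods, with features $g_t=(t/T,\,1-t/T)$ for $t=0,\dots,T$. Every $z\in\mathbb R_+^2$ has a unique expression $z=\sum_tH_t(z)g_t$ with nonnegative coefficients supported on two consecutive indices. The functions $H_t$ are $O(T)$-Lipschitz. If $(\phi_t)$ is a convex sequence, then $z\mapsto\sum_t\phi_tH_t(z)$ is sublinear.

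Give good $t$ the supply
$$s_t=\sum_jH_t(w_j)+\frac{\eta}{T+1}.$$
Let $\Lambda(z)=\log(1+z_1)+\log(1+z_2)$. Buyer $i$ keeps her budget and has utility $F_i=f_i+\eta\Lambda$. Add a buyer $0$ with budget $\eta$ and utility $F_0=\eta\Lambda$.

At positive convex prices $\phi$, the cheapest way to buy $z$ costs $\sum_t\phi_tH_t(z)$. Each buyer has a unique optimal feature vector $z_i(\phi)$. Define
$$E_t(\phi)=\sum_{i\ge0}H_t(z_i(\phi))-s_t.$$
We say that $\phi$ is *$\zeta$-balanced* if
$$\Big|\sum_rE_r\Big|\le\zeta,\qquad\Big|\sum_r(T-r)E_r\Big|\le\zeta,\qquad\sum_{r<t}(t-r)E_r\le\zeta\quad(1\le t\le T),$$
and $\sum_t\phi_ts_t\le1+\eta+\zeta$.

**Balanced prices exist on a grid.** Let $\phi^*$ be equilibrium prices of the auxiliary market, with feature vectors $z_i^*\le(2,2)$.

Every good is sold. Hence none costs more than the average of its two neighbors, and $\phi^*$ is convex. The supplies give $\phi_t^*\le2(T+1)/\eta$. Buyer $0$ can reach $\Lambda\ge\log(1+\eta/\phi_t^*)$ with good $t$ alone, while $\Lambda(z_0^*)\le\log9$. Thus $\phi_t^*\ge\eta/8$.

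Re-expressing each buyer's bundle through the $H_t$ preserves its value under affine sequences, and does not increase its value under convex ones. So $\phi^*$ is $0$-balanced.

Now let $\phi$ be convex with $\phi^*\le\phi\le(1+\xi)\phi^*$. The vector $z_i(\phi)$ is affordable at $\phi^*$, and
$$F_i(z_i(\phi))\ge F_i(z_i^*)/(1+\xi)\ge F_i(z_i^*)-3\xi.$$
The function $F_i$ is $\eta/16$-strongly concave on $[0,3]^2$, and $z_i^*$ maximizes it over a convex budget set. Therefore
$$\min\big(1,|z_i(\phi)-z_i^*|^2\big)\le96\,\xi/\eta.$$

For a spacing $\omega>0$, the rounded sequence $\phi_t=\omega(\lceil\phi_t^*/\omega\rceil+t^2)$ is convex. It meets the condition above with $\xi=8\omega(1+T^2)/\eta$. If $\omega$ is a sufficiently small fixed power of $1/T$, this sequence is $\eta/3$-balanced.

**Finding balanced prices.** For convex $\phi$, the number $E_t$ depends only on $\phi_{t-1},\phi_t,\phi_{t+1}$, omitting indices that are out of range. To see this, let $z$ be a buyer's optimum when only these goods are available. If $H_t(z)>0$, then $z$ is a local optimum in the full budget set, so $z=z_i(\phi)$. If $H_t(z_i(\phi))>0$, then $z_i(\phi)$ uses only these goods, so again $z=z_i(\phi)$. Otherwise both values of $H_t$ are zero.

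For prices of at least $\eta/8$, we can thus compute $E_t$ to within $\omega$ from three prices. This requires solving strongly concave programs in two variables over a region of polynomial size. Round the computed $E_t$, and also $\phi_ts_t$, to multiples of $\omega$.

Sweep $t$ from left to right over grid prices in the range above, enforcing convexity and balance with tolerance $2\eta/3$. The state consists of two consecutive prices and three running sums:
$$\sum_{r<t}E_r,\qquad\sum_{r<t}(t-r)E_r,\qquad\sum_{r<t}\phi_rs_r.$$
There are $T^{O(1)}$ states, and the accumulated rounding error is $O(T^2\omega)\le\eta/3$. So dynamic programming finds an $\eta$-balanced convex $\phi$ in polynomial time. Write $z_i=z_i(\phi)$.

**Lifting the allocation.** Let $h(z)=\max_i\beta_i\cdot z$ with $\beta_i\ge0$, and let $G$ be the largest coordinate of any $\beta_i$. Then
$$G\le h(1,1)\le\sum_jh(w_j).$$
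The sequence $h(g_r)$ is convex, lies in $[0,G]$, and has consecutive differences of size at most $\eta G$. Hence
$$h(g_r)=h(g_T)+\sum_{t>r}c_t(t-r),$$
where $c_t\ge0$ for $t<T$ and $\sum_t|c_t|\le3\eta G$. Balance gives $\sum_rh(g_r)E_r\le2\eta G$.

Since $\sum_{j,t}H_t(w_j)=2$, splitting the items between adjacent goods raises their total $h$-value by at most $2\eta G$. The extra supply adds at most $\eta G$. It follows that
$$\sum_{i\ge1}h(z_i)\le\sum_th(g_t)(s_t+E_t)\le(1+5\eta)\sum_jh(w_j).$$
By Lemma 1, some allocation of the original items has $Wx_i\ge(1-5\eta)z_i$ for all $i\ge1$. In particular, $z_i\le(2,2)$.

**Lifting the prices.** Set $p_j=\sum_t\phi_tH_t(w_j)$, so that $\sum_jp_j\le1+2\eta$. The features of any bundle $x$ can be bought in the auxiliary market for $p\cdot x$. Thus $U_i(p)\le F_i(z_i)$. Because $F_i$ is strictly increasing and $z_i$ is optimal, we also have $p\cdot x_i\ge(1-5\eta)B_i$.

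Summing the last bound over all buyers gives $\sum_jp_j\ge1-5\eta$. Summing it over the buyers other than $i$ gives $p\cdot x_i\le B_i+7\eta$. Finally,
$$u_i(x_i)\ge(1-5\eta)f_i(z_i)\ge(1-5\eta)\big(U_i(p)-3\eta\big).$$
A share $b/2$ of every item is affordable, so $U_i(p)\ge b/2$.

The hypotheses of Lemma 3 therefore hold with $\delta=11\eta/b\le\epsilon/4$. Given $p$, an allocation satisfying them can be found by linear programming. ∎

### A.2 Proofs of Theorems 6 and 7

We first turn a circuit with a suitable layout into a market, and then construct the layouts.

Call a circuit *inverting* if its equations have the form
$$y_v=\operatorname{clip}\Big(\gamma_v-\sum_u\kappa_{uv}y_u\Big),\qquad\kappa_{uv}\ge0,$$
every equation has an input, and no variable is its own input. Each input $u$ of $v$ defines an *arc* $(u,v)$.

For each variable $v$ we create two items, $v$ and $v'$, which form its *cell*. A *link* is either a cell or the pair of items $\{u,v\}$ of an arc.

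**Definition 4.** A *$(d,R)$-layout* is a linear space of functions on the items, of dimension at most $d$. For each link $\{j,k\}$, taken in either order, it must contain:

- a function $\beta$ that equals $1$ at $j$ and $k$, and lies in $[1/2,\,1-1/R]$ elsewhere;
- a function $\chi$ with $\chi(j)=1$, $\chi(k)=0$ and $|\chi|\le R$ everywhere.

**Lemma 4.** Suppose that an inverting circuit with $\nu$ variables has a $(d,R)$-layout. Suppose also that $R$ exceeds a sufficiently large constant and bounds all coefficients. Then one can construct in polynomial time a market of rank at most $d$, with two-piece utilities and $1/b\le\nu R^{O(1)}$, with the following property. Any $R^{-40}$-equilibrium yields an assignment that satisfies all but $O(\nu/R^3)$ equations to within $O(1/R)$.

*Proof.* We use unnormalized supplies and budgets, since rescaling them does not affect the rank. Set
$$\sigma=R^{-3},\quad\tau=R^{-4},\quad\theta=R^{-5},\quad q=R^2,\quad M=R^{10},\quad\epsilon=R^{-40}.$$
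Item $v$ has supply $q+1+\sum_w\kappa_{vw}$, and item $v'$ has supply $M$. There are two kinds of buyers.

- The *anchor* of $v$ has budget $M+q$ and utility $\beta\cdot x+\theta\min(\chi\cdot x,\,q)$. Here $\beta,\chi$ belong to the cell of $v$, with $\chi(v)=1$.
- The buyer of arc $(u,v)$ has budget $\kappa_{uv}+(1+\theta\gamma_v)/n_v$, where $n_v\in\{1,2\}$ is the number of inputs of $v$. Her utility is $\beta\cdot x+\sigma\min(\chi\cdot x,\,2\kappa_{uv}-\chi\cdot x)$. Here $\beta,\chi$ belong to the link $\{u,v\}$, with $\chi(u)=1$.

All slope vectors lie in the layout, so the rank is at most $d$. The two items of a buyer's link are her *home* items, and the others are *foreign* to her. Her slopes lie in $[1-\sigma,1+\sigma]$ on home items, and in $[1/3,\,1-R^{-1}+R^{-2}]$ on foreign items.

Fix an $\epsilon$-equilibrium. All prices are positive. The smallest is at most $2$, because the total budget is at most twice the total supply.

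**Step 1: little money is wasted.** Consider a buyer with budget $B$. By linear programming duality, some convex combination $c\cdot x+c_0$ of her two pieces satisfies $U(p)=c_0+\rho B$, where $\rho=\max_jc_j/p_j$. We have $\rho\ge1/6$ and $c_0\le B/6$. Her bundle $x$ therefore satisfies
$$\sum_jp_jx_j\Big(1-\frac{c_j}{\rho p_j}\Big)\le\frac{U(p)-u(x)}{\rho}\le2\epsilon B.$$
Call her spending on $j$ *wasted* if $c_j/p_j<(1-\theta)\rho$. The total waste $Z$, over all buyers, is $O(\epsilon M\nu/\theta)=O(\nu R^{-25})$.

Suppose that her spending on $j$ is not wasted, and let $k$ be either of her home items. The bounds on the slopes give
$$p_j\le\Big(1-\frac1{2R}\Big)p_k\ \text{ if $j$ is foreign},\qquad p_j\le(1+3\theta)p_k\ \text{ if she is an anchor}. \tag{6}$$

**Step 2: most prices are close to one.** Call a cell *cheap* if one of its prices is below $1-\tau$. Consider the items in cheap cells with prices below $1-\tau/2$. By (6), the anchor of a cheap cell spends all her unwasted money on these items. Her budget is $M+q$. The revenue of these items is at most $(1-\tau/2)(M+2q)\le M$ per cheap cell. Hence at most $Z$ cells are cheap.

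Call a cell *expensive* if one of its prices exceeds $1+\tau$. Let $J$ be the set of items in expensive cells with prices above $1+\tau/2$. By (6), a buyer who spends unwasted money on $J$ has a home item in $J$. If she is an anchor, both her home items are in $J$.

The arc buyers at any cell have total budget $O(R)$. A cell with one item in $J$ thus contributes at least $q$ to the revenue of $J$, and $O(R)$ to the budgets of these buyers. A cell with both items in $J$ contributes at least $(1+\tau/2)(M+q)$ to the revenue, and $M+q+O(R)$ to the budgets. In both cases the shortfall is at least one, and must be covered by waste. Hence at most $Z$ cells are expensive.

**Step 3: few foreign items are bought.** By (6), every foreign purchase is wasted, or is made by a buyer whose home items lie in expensive cells, or is of an item priced below $1-\tau$. Items priced below $1-\tau$ have total supply $O(MZ)$. So foreign purchases total $O(MZ)=O(\nu R^{-15})$, in both money and quantity.

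Call $v$ *good* if the following hold:

- Neither its cell nor a cell joined to it by an arc is cheap or expensive.
- Foreign purchases of the items in its cell, and by the buyers with a home item in its cell, total at most $R^{-12}$ in both money and quantity.

Degrees are bounded, so all but $O(\nu R^{-3})$ variables are good.

**Step 4: good variables satisfy their equations.** Write $p_u=1+\theta y_u$ for every variable $u$. Let $v$ be good, and put $\bar y=\gamma_v-\sum_u\kappa_{uv}y_u$.

Consider an arc $(u,w)$ at $v$, whose buyer has budget $B$. If she buys $a$ units of $u$ and spends the rest on $w$, her utility is a constant plus
$$a(1-p_u/p_w)-\sigma|a-\kappa_{uw}|.$$
Here $|1-p_u/p_w|\le3\tau\le\sigma/2$, and the choice $a=\kappa_{uw}$ is affordable. Approximate optimality and foreign purchases account for a utility difference of $O(R^{-12})$. So, up to errors of $O(R^{-9})$, she buys $\kappa_{uw}$ units of $u$ and $(B-\kappa_{uw}p_u)/p_w$ units of $w$.

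Market clearing now determines the anchor's quantity $a_v$ of item $v$:
$$a_v=q+1-\frac{1+\theta\bar y}{p_v}+O(R^{-9})=q+\frac{\theta(y_v-\bar y)}{p_v}+O(R^{-9}). \tag{7}$$
We have $|y_v|\le R$ and $|\bar y|=O(R^2)$. Thus $|a_v-q|\le1$ and $a_vp_v=q+O(1)$. The revenue of $v'$ is therefore $M+O(1)$, which gives $p_{v'}=1+O(R^{-10})$. Define
$$y'=\frac{p_v/p_{v'}-1}{\theta}=y_v+O(R^{-5}).$$

If the anchor buys $a$ units of $v$ and spends the rest on $v'$, her utility is a constant plus $\theta\psi(a)$, where $\psi(a)=\min(a,q)-y'a$. As before, approximate optimality and foreign purchases account for $O(R^{-12})$. Hence
$$\psi(a_v)\ge\psi(a)-O(R^{-7})\qquad\text{for all }a\in[0,2q].$$

Taking $a=0$ and $a=2q$ shows that $y'$ is within $O(R^{-7})$ of $[0,1]$. So $y_v$ is within $O(R^{-5})$ of $[0,1]$. Taking $a=q$ and using (7) gives
$$y'(y_v-\bar y)\le O(R^{-2}),\qquad(1-y')(\bar y-y_v)\le O(R^{-2}).$$
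If $y_v>\bar y+1/R$, the first inequality forces $y_v\le O(1/R)$. If $y_v<\bar y-1/R$, the second forces $y_v\ge1-O(1/R)$. In every case,
$$|\operatorname{clip}(y_v)-\operatorname{clip}(\bar y)|=O(1/R).$$

Output the values $\operatorname{clip}(y_u)$. If the inputs of $v$ are also good, clipping them changes $\bar y$ by $O(R^{-4})$. This covers all but $O(\nu R^{-3})$ equations. ∎

To make a circuit inverting, first substitute away variables that have no inputs. Then subdivide each arc with at least one *relay*, which is a variable equal to one minus its input. Use an even number of relays if $a_{uv}\le0$. Use an odd number if $a_{uv}>0$, and write $a_{uv}y_u=a_{uv}-a_{uv}(1-y_u)$. Errors accumulate additively along a chain of relays.

*Proof of Theorem 6.* Start with a PPAD-hard circuit. Insert copy variables so that its graph is simple and has degree at most three. Draw it in the plane with polynomially many crossings.

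Replace each crossing of two values $y,y'$ by the standard planar crossover. It forms $s=(y+y')/2$, then outputs $\operatorname{clip}(2s-y)$ on the side of $y$ and $\operatorname{clip}(2s-y')$ on the side of $y'$. With copy variables for the fan-outs, the degree remains at most three. Each output equals the corresponding input up to a constant multiple of the gate error. Errors therefore accumulate additively here too.

Draw the resulting planar graph on a square grid of polynomial size, with arcs as internally disjoint grid paths (Valiant 1981). Scale the grid so that its edges have length $20$. Place relays along each arc so that every grid edge is cut into five segments of length $4$ or four segments of length $5$. This choice lets us give each arc the required parity.

Let $t_v$ be the position of variable $v$. At most three of the four axis directions at $t_v$ are in use. Place item $v'$ one unit away in a free direction. After a translation, all items occupy distinct integer points of $[0,L]^2$, with $L$ polynomial.

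We claim that for every link $\{j,k\}$ and every other item $\ell$,
$$(t_\ell-t_j)\cdot(t_\ell-t_k)\ge1. \tag{8}$$
By integrality, it suffices that $t_\ell$ lies outside the closed disk with diameter $t_jt_k$. For a cell, this disk contains no other integer point. For an arc, its radius is at most $5/2$. Other variables are at distance at least $4$ from the segment, so their primed items are at distance at least $3$. The items $j'$ and $k'$ are displaced perpendicular to the segment or away from it. This proves (8).

Put $P_\ell=4L^2+|t_\ell|^2$. Consider the three-dimensional space of functions $\ell\mapsto A(t_\ell)/P_\ell$ with $A$ affine. It contains
$$\beta(\ell)=1-\frac{(t_\ell-t_j)\cdot(t_\ell-t_k)}{P_\ell},\qquad\chi(\ell)=\frac{P_j\,(t_\ell-t_k)\cdot(t_j-t_k)}{P_\ell\,|t_j-t_k|^2}.$$
By (8), this is a $(3,R)$-layout for every $R\ge6L^2$.

Apply Lemma 4 with $R$ a sufficiently large polynomial. Then no equation fails, and the accumulated error in each original equation is below $\delta_0$. ∎

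*Proof of Theorem 7.* Make the circuit inverting with one or two relays per arc. This leaves $O(\nu)$ items.

Let $r=\lfloor(d+3)/8\rfloor$, so that $r\ge d/12$. Put $D=2r-1$. Choose a prime $L\ge D$ with $L=\Theta(\nu^{1/r})$ such that $L^r$ is at least the number of items. Label the items by distinct Reed–Solomon codewords $t_j\in\{0,\dots,L-1\}^D$, that is, by the values of polynomials of degree less than $r$ at $D$ points of $\mathbb F_L$.

Two labels agree in at most $r-1$ coordinates. So for any three distinct items, there is a coordinate in which the third differs from both of the others.

Take the span of the constant function and the first four powers of each coordinate, viewed as real numbers. Its dimension is at most $4D+1\le d$. For a link $\{j,k\}$, it contains
$$\beta(\ell)=1-\frac1{2DL^4}\sum_{s=1}^D(t_{\ell s}-t_{js})^2(t_{\ell s}-t_{ks})^2.$$
It also contains $\chi(\ell)=(t_{\ell s}-t_{ks})/(t_{js}-t_{ks})$, for any $s$ with $t_{js}\ne t_{ks}$. This is a $(d,R)$-layout with $R=2DL^4$.

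For large $\nu$, Lemma 4 shows that an $\epsilon$-equilibrium with $\epsilon=R^{-40}$ satisfies all but $\delta\nu$ of the original equations to within $\delta$. Here $1/\epsilon=O(\nu^{160/r})$, so $\epsilon^{-cd}=O(\nu^{1920c})$. With $c=\alpha/1920$, an algorithm with the stated running time contradicts Hypothesis H. ∎
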